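\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\newcommand{\R}{\mathbb R}
\newcommand{\eH}{\varepsilon_{\mathcal H}}

\title{A short conditioning proof for column selection\\ from spectral projectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral divide-and-conquer method of \v{S}u\v{s}njara and Kressner [arXiv:1801.04175] relies on a condition number bound for the columns that a locally pivoted Cholesky factorization selects from an approximate spectral projector. We give a short proof of this bound by taking the trace of one positive semidefinite matrix. Under the same hypotheses, the proof improves the bound to roughly its square root. A tridiagonal example shows that the restriction on the pivot threshold has the right order, so that the relaxation conjectured in that paper fails in the worst case.
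\end{abstract}

\section{Introduction}

Given a symmetric approximation $\Pi\in\R^{n\times n}$ to a spectral projector, we study the $2$-norm condition number
\[
 \kappa(\Pi(:,C))=\sigma_{\max}(\Pi(:,C))\,/\,\sigma_{\min}(\Pi(:,C))
\]
of $r=|C|$ columns, chosen by a Cholesky factorization that only accepts pivots of size at least $\delta$.

The question comes from the spectral divide-and-conquer method of Nakatsukasa and Higham~\cite{NH}, which needs a basis for the range of a spectral projector in each step. \v{S}u\v{s}njara and Kressner~\cite{SK} carry out this method for banded matrices in the HODLR (hierarchically off-diagonal low-rank) format. To preserve the format, they pivot only inside small diagonal blocks. Their main theorem~\cite[Theorem~5]{SK} justifies this strategy.\footnote{All numbering and comparisons refer to the 2018 preprint. We have not consulted the full text of the journal version.} With $\eH$ measuring the truncation errors, it states that $1-\delta^2+\eH<1/r$ implies
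\begin{equation}\label{eq:SK}
 \kappa(\Pi(:,C))\le \frac1r\,\frac{1+\eH}{\delta^2-1+1/r-\eH}
 =1+2r(1-\delta)+\mathcal O\big((1-\delta)^2+\eH\big).
\end{equation}

The only earlier proof of~\eqref{eq:SK} that we know is the one in~\cite{SK}. It starts from a bound on $\|\Pi\|_2$ by Moler and Stewart~\cite{MS} and splits the Cholesky factor into its diagonal part $D$ and its strictly upper triangular part $T$. It then estimates both ends of the spectrum of $T^TD+DT+T^TT$, inverts $\Pi(C,C)$ as a perturbation of $D^2$, and compares this inverse with the pseudoinverse of $\Pi(:,C)$.

In this paper we look at the complementary projector instead. In exact arithmetic, $N=I-\Pi(C,C)$ is positive semidefinite, its trace is at most $r(1-\delta^2)$, and the Gram matrix of the selected columns is $I-N$. This already bounds the condition number, and a small shift of $N$ takes care of the errors. Estimating eigenvalues by traces is a classical idea~\cite{WS}, and one step in~\cite{SK} uses that $T^TD+DT$ has trace zero. Applying the idea to $N$ has three advantages. First, the splitting of the factor, the perturbed inverse and the pseudoinverse all disappear. Second, the result from~\cite{MS} is no longer needed. Third, we gain a square root in the bound.

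We also examine the conjecture, made after~\cite[Theorem~5]{SK}, that a much smaller threshold $\delta$ suffices. It has been known since Kahan~\cite{Kahan} that pivots can hide ill-conditioning. Orthogonality does not prevent such effects; see~\cite{BZ} for Gaussian elimination and~\cite{CLHD} for pivoted QR. Our example is in this tradition, but is tailored to local pivoting with a fixed threshold.

Section~\ref{sec:selection} recalls the selection algorithm, and section~\ref{sec:analysis} contains the complete proof of~\eqref{eq:SK}. Section~\ref{sec:threshold}, on which that proof does not depend, treats the conjecture.

\section{Column selection in the HODLR format}\label{sec:selection}

In this section we summarize~\cite[Algorithm~3]{SK}. A HODLR matrix of level $0$ is a dense matrix. A HODLR matrix of level $p\ge1$ is a $2\times2$ block matrix whose off-diagonal blocks have low rank and whose diagonal blocks are HODLR matrices of level $p-1$. We call the $2^p$ dense diagonal blocks \emph{leaves}. Algorithm~\ref{alg:select} factorizes such a matrix recursively and discards the indices with small pivots.

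\begin{algorithm}[ht]
\caption{Column selection with local pivoting~\cite{SK}}\label{alg:select}
\textbf{Input:} Positive semidefinite HODLR matrix $M$ of level $p$, threshold $\delta>0$.\\
\textbf{Output:} Index list $C$ and upper triangular $\tilde R$ with $M(C,C)\approx\tilde R^T\tilde R$ and all $\tilde r_{ii}\ge\delta$.
\begin{algorithmic}[1]
\If{$p=0$}
 \State Run the Cholesky factorization, always pivoting on the largest remaining diagonal entry, as long as this entry is at least $\delta^2$.
 \State Return the pivot indices $C$ and the Cholesky factor $\tilde R$ of $M(C,C)$.
\Else
 \State Write $M=\left[\begin{smallmatrix}M_{11}&M_{12}\\M_{12}^T&M_{22}\end{smallmatrix}\right]$ with $M_{11}\in\R^{n_1\times n_1}$.
 \State Obtain $C_1,\tilde R_{11}$ recursively from $M_{11}$ and set $W=\tilde R_{11}^{-T}M_{12}(C_1,:)$.
 \State Obtain $C_2,\tilde R_{22}$ recursively from the Schur complement $M_{22}-W^TW$.
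 \State Return $C=(C_1,n_1+C_2)$ and $\tilde R=\left[\begin{smallmatrix}\tilde R_{11}&W(:,C_2)\\0&\tilde R_{22}\end{smallmatrix}\right]$.
\EndIf
\end{algorithmic}
\end{algorithm}

\section{Analysis of Algorithm~\ref{alg:select}}\label{sec:analysis}

Let $C$ and $\tilde R$ be the output of Algorithm~\ref{alg:select} for the symmetric matrix $\Pi$, with $r=|C|\ge1$. Low-rank truncation perturbs both the projector and the factorization. Following~\cite{SK}, we describe this by symmetric error matrices $E$ and $F$:
\begin{equation}\label{eq:model}
 \Pi^2=\Pi+F,\qquad \Pi(C,C)=\tilde R^T\tilde R+E,\qquad \tilde r_{ii}\ge\delta>0\quad(i=1,\dots,r).
\end{equation}
We set
\[
 \eH=\|E\|_2+\|F\|_2,\qquad \eta=1-\delta^2+\eH .
\]
In this notation, the hypothesis of~\cite[Theorem~5]{SK} is $\eta<1/r$ and the bound in~\eqref{eq:SK} equals $(1+\eH)/(1-r\eta)$. The next result therefore contains that theorem.

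\begin{theorem}\label{thm:main}
Let $\Pi$ be symmetric, and suppose that~\eqref{eq:model} holds with $\eta<1/r$. Then
\begin{equation}\label{eq:main}
 \kappa(\Pi(:,C))\le\sqrt{\frac{1+2\|F\|_2}{1-r\eta}}\le\frac{1+\eH}{1-r\eta}.
\end{equation}
\end{theorem}

\begin{proof}
Put $f=\|F\|_2$. The matrix $N=(1+f)I-\Pi(C,C)$ is positive semidefinite, being a principal submatrix of
\[
 (1+f)I-\Pi=(I-\Pi)^2+(fI-F).
\]
Its diagonal entries are $1+f-\|\tilde R(:,i)\|_2^2-e_{ii}\le\eta$. Hence $0\le\trace N\le r\eta$, and the eigenvalues of $N$ lie in $[0,r\eta]$. Now
\[
 \Pi(:,C)^T\Pi(:,C)=(\Pi^2)(C,C)=I-N+\big(fI+F(C,C)\big),
\]
where the last term has its eigenvalues in $[0,2f]$. So the squared singular values of $\Pi(:,C)$ lie in $[1-r\eta,\,1+2f]$, which gives the first inequality. The second holds because $\sqrt{1+2f}\le1+\eH$ and $0<1-r\eta\le1$.
\end{proof}

For fixed $r$, inserting $\eta=2(1-\delta)-(1-\delta)^2+\eH$ into the last term of~\eqref{eq:main} gives the expansion in~\eqref{eq:SK}. The middle term gives the sharper estimate
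\begin{equation}\label{eq:firstorder}
 \kappa(\Pi(:,C))\le1+r(1-\delta)+\mathcal O\big((1-\delta)^2+\eH\big).
\end{equation}
The auxiliary bound $\|\Pi(C,C)^{-1}\|_2\le1/(1-r\eta)$ of~\cite[Lemma~4]{SK} is a by-product, since $\Pi(C,C)=(1+f)I-N$ has no eigenvalue below $1-r\eta$.

\section{Choice of the threshold}\label{sec:threshold}

Theorem~\ref{thm:main} needs $1-\delta^2<1/r$. \v{S}u\v{s}njara and Kressner conjectured that $1/r$ could be replaced by a multiple of $1/\log_2r$, or even by a constant. We take this to mean that the condition number would stay bounded, or at least grow only polynomially in $r$. In this section we determine the worst case and show that neither holds.

\subsection{A bound for smaller thresholds}

Determinants are another standard tool for bounding condition numbers; see, e.g.,~\cite{GEJ}. Using the determinant in place of the trace lets us exploit that $\tilde R$ is triangular.

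\begin{lemma}\label{lem:det}
Let $\Pi$ be symmetric and let~\eqref{eq:model} hold with upper triangular $\tilde R$. If $\gamma=\delta^{2r}(1+\eH)^{1-r}-\eH$ is positive, then
\[
 \kappa(\Pi(:,C))\le\sqrt{(1+2\|F\|_2)/\gamma}.
\]
In particular, $\kappa(\Pi(:,C))\le\delta^{-r}$ whenever $E=0$ and $F=0$.
\end{lemma}

\begin{proof}
The proof that $N$ is positive semidefinite did not use $\eta<1/r$. Hence we still have $\|\Pi(:,C)\|_2^2\le1+2\|F\|_2$, and the eigenvalues of $\tilde R^T\tilde R=\Pi(C,C)-E$ are at most $1+\eH$. Their product is $\prod_i\tilde r_{ii}^2\ge\delta^{2r}$, so each of them is at least $\delta^{2r}(1+\eH)^{1-r}$. Thus the Gram matrix $\Pi(:,C)^T\Pi(:,C)=\tilde R^T\tilde R+E+F(C,C)$ has no eigenvalue below $\gamma$.
\end{proof}

\subsection{Worst-case behaviour}

The exponential growth permitted by Lemma~\ref{lem:det} does occur, for any fixed leaf size and in exact arithmetic.

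\begin{example}[\textbf{Large pivots and ill-conditioned columns}]\label{ex:bad}
Let $0<\delta<1$ and $p\ge2$, and take $2^p$ leaves of size $m\ge1$. Set $n=2^pm$, $\ell=n-m$, $\theta=\delta^{1/m}$, $s=\sqrt{1-\theta^2}$, and
\[
 \Pi=I-vv^T,\qquad v=(s,\,s\theta,\,\dots,\,s\theta^{\ell-1},\,\theta^\ell,\,0,\dots,0)^T\in\R^n .
\]
Since $\|v\|_2=1$, this is an orthogonal projector. Its off-diagonal blocks have rank at most one.

For an index set $J$, put $t(J)=\det\Pi(J,J)=1-\|v(J)\|_2^2$. Algorithm~\ref{alg:select} visits the leaves in order. Having accepted the indices $J$, it works with the Schur complement of $\Pi(J,J)$, whose diagonal entry at $k\notin J$ is
\begin{equation}\label{eq:ratio}
 t(J\cup\{k\})/t(J).
\end{equation}
The function $t$ does not increase as $J$ grows, and $t(\{1,\dots,jm\})=\delta^{2j}$ for $0\le j<2^p$. Let $1\le j<2^p$ and suppose that the first $j-1$ leaves were accepted entirely. While leaf $j$ is processed, both numbers in~\eqref{eq:ratio} lie in $[\delta^{2j},\delta^{2j-2}]$. Their ratio is at least $\delta^2$, so leaf $j$ is accepted entirely as well. In the last leaf, \eqref{eq:ratio} equals $0$ for $k=\ell+1$ and $1$ for all other $k$. Therefore $C$ consists of all indices except $\ell+1$, and $r=n-1$.

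The Gram matrix of the selected columns is $\Pi(C,C)=I-v(C)v(C)^T$, with eigenvalues $1$ and $\theta^{2\ell}$. Using $1/\delta\ge e^{(1-\delta^2)/2}$, we obtain
\begin{equation}\label{eq:growth}
 \kappa(\Pi(:,C))=\delta^{-(r+1-m)/m}\ge\exp\Big(\frac{(1-\delta^2)(r+1-m)}{2m}\Big).
\end{equation}

We finally show that $\Pi$ is a spectral projector of a tridiagonal matrix whose spectral gap does not shrink with $n$. Define $B_0\in\R^{(n-1)\times n}$ by $(B_0x)_k=x_{k+1}-\theta x_k$ for $k\le\ell$ and $(B_0x)_k=x_{k+1}$ for $k>\ell$. Let $B$ arise from $B_0$ by multiplying column $\ell+1$ by $s$. Then $B$ is bidiagonal and $Bv=0$. As $B_0$ differs from $[\,0\ \ I_{n-1}\,]$ by a matrix of norm $\theta$, its $n-1$ singular values lie in $[1-\theta,1+\theta]$, and those of $B$ lie in $[s(1-\theta),2]$. The tridiagonal matrix $A=-B^TB$ thus has the simple eigenvalue $0$ with eigenvector $v$, and its other eigenvalues lie in $[-4,-g]$, where $g=s^2(1-\theta)^2$. So $\Pi$ is the spectral projector of $A$ for the eigenvalues below $\mu=-g/2$. The gap at $\mu$, relative to the width of the spectrum, is at least $g/4$, which depends only on $\delta$ and $m$.
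\end{example}

For $m=1$, Example~\ref{ex:bad} attains the bound $\delta^{-r}$ of Lemma~\ref{lem:det}. It also shows that the coefficient $r$ in~\eqref{eq:firstorder} cannot be reduced in general. For any fixed $m$, \eqref{eq:growth} shows that a uniform bound on the condition number requires $1-\delta^2=\mathcal O(1/r)$. If $1-\delta^2$ is proportional to $1/\log_2r$, the condition number outgrows every power of $r$. If $\delta$ is constant, it grows exponentially.

The uneven splitting of the spectrum in the example is inessential. For the tridiagonal matrix $\diag(A-\mu I,\mu I-A)$, the shift $0$ halves the spectrum and gives the projector $\diag(\Pi,I-\Pi)$. The first recursive call of Algorithm~\ref{alg:select} again selects $C$, and appending columns cannot lower the condition number.

\section{Conclusion}

We have derived the condition number bound of \v{S}u\v{s}njara and Kressner, in a sharper form, from the trace of one positive semidefinite matrix. For fixed leaf size, the requirement $1-\delta^2=\mathcal O(1/r)$ is necessary for a uniform bound. An explanation of the good conditioning reported in~\cite{SK} for a constant threshold must therefore use more than bandedness and the size of the spectral gap.

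\end{document}
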